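\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ends}{\textsc{Ends}}
\newcommand{\Soft}{\textsc{Soft}}
\newcommand{\Fade}{\textsc{Fade}}
\newcommand{\Ruler}{\textsc{Ruler}}
\newcommand{\MinMaxP}{\textsc{MinMaxP}}
\newcommand{\Lrm}{\textsc{Lrm}}

\title{Facility Location using a Few Bits of Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider locating one facility on an interval when the prediction given
to a strategy proof mechanism is censored down to one of $K$ labels. For
deterministic mechanisms with bounded robustness, no finite $K$ gives better
than 2-consistency with respect to the maximum distance. For randomized
mechanisms that are strategy proof in expectation, three labels are no
better than no prediction, but many labels are almost as good as an exact
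one. We prove that the best consistency at robustness $2+\gamma$ is
$1+\Theta(1/(\sqrt K+\gamma K))$, uniformly for $0\le\gamma\le1$. Thus
$(1+\epsilon)$-consistency takes $2\log_2(1/\epsilon)+O(1)$ bits at
robustness 2, and half as many at any fixed larger robustness. With respect
to the minimum utility, the best consistency is $1+\Theta(1/K)$. A single
2-robust mechanism attains both this rate and the rate
$1+\Theta(1/\sqrt K)$ for the maximum distance.
\end{abstract}

\section{Introduction}

A prediction can help a mechanism overcome the limits that strategy
proofness imposes. When one facility is located on an interval, the
\MinMaxP\ mechanism of Agrawal {\it et al.}\ \cite{agrawal} minimizes the
maximum distance if its prediction of the optimal location is correct
(consistency), and is within a factor of 2 regardless (robustness).
Walsh \cite{walsh} observed that it can do arbitrarily badly on the minimum
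utility, and repaired this by censoring predictions near the ends of the
interval. The two objectives react very differently to his repair.
Consistency for the minimum utility degrades gradually. Consistency for the
maximum distance jumps from 1 to 2 under the slightest censoring.

We ask {\bf how much of a prediction can be censored}. In particular, can we
keep only one of $K$ labels, such as the output of a classifier? For the
minimum utility it is enough to round the predicted location. For the
maximum distance the prospects look poor. The agents may occupy an
arbitrarily short stretch anywhere in the interval, and the facility must be
placed accurately relative to the length of that stretch. No fixed number of
bits can even say where the stretch is.

We show that {\bf a fixed number of bits is nevertheless enough} for
randomized mechanisms that are strategy proof in expectation. Each label
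stands for infinitely many predicted locations, arranged like the marks on a
ruler, and the influence of each mark fades before it meets that of another.
We determine the best consistency for the maximum distance, up to a constant
factor in its excess over 1, for every $K$ and every robustness in $[2,3]$.
The excess is of order $1/\sqrt K$ at robustness 2, and of order $1/K$ at
any fixed larger robustness. The faster rate requires the facility sometimes
to be placed {\bf outside the range of the agents}. We also show, by a
topological argument, that {\bf three labels are useless} for this
objective.

\section{Related work}

Without predictions, Procaccia and Tennenholtz \cite{pt} proved that the
best approximation ratio for the maximum distance on the line is 2 for
deterministic mechanisms and $3/2$ for randomized ones. Golomb and Tzamos
\cite{gt} found the best additive errors on the interval. Our basic
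inequality \eqref{eq:conflict} is a variant of the deviation argument in
these papers.

Mechanisms with predictions were introduced in \cite{agrawal,xulu}.
Balkanski {\it et al.}\ \cite{bgs} showed that, on the line and for
$\delta\in[0,1/2]$, the best robustness of a $(1+\delta)$-consistent
randomized mechanism is $2-\delta$, even if the location of every agent is
predicted. So richer predictions do not help. We look at poorer ones.
Walsh \cite{walsh} and Chan {\it et al.}\ \cite{clw} characterize \MinMaxP,
under mild conditions, as the only deterministic mechanism that is better
than 2-consistent. Theorem~\ref{thm:det} is a close relative of their
results. Chan {\it et al.}\ also consider randomizing between the extreme
agents when the prediction lies outside their range, as our \Soft\ rule does
with different probabilities. In all this work, improving on the
prediction-free ratios for the maximum distance on the line uses a
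real-valued prediction. We know of no earlier mechanism that does so with a
bounded number of bits.

Trading the size of untrusted advice against consistency and robustness is
an idea from online algorithms \cite{advice}. We borrow three techniques.
Shifting a dyadic grid by multiples of $1/K$ for odd $K$ is familiar from
computational geometry \cite{chan}. Equalizing costs by a lottery over the
ends of an enlarged interval comes from Fotakis and Tzamos \cite{ft}.
Winding numbers are a standard obstruction to 3-colouring graphs.

\section{Formal background}

There are $n\ge2$ agents in $[0,1]$. We write $x$ and $y$ for the leftmost
and rightmost locations, $s=y-x$ for the span, $r=s/2$ for the radius, and
$m=(x+y)/2$ for the midpoint. A mechanism maps the reports to a random
location $F\in[0,1]$. The cost to an agent at $z$ is $C(z)=\E|z-F|$, and her
utility is $1-C(z)$. A mechanism is {\em strategy proof} iff no agent can
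lower this expected cost by misreporting.

We call $e=C(m)$ the {\em error}. The expected maximum distance is $r+e$ and
the expected minimum utility is $1-r-e$. The optimal values are $r$ and
$1-r$. A mechanism therefore has ratio at most $\alpha$ on a profile for the
maximum distance iff $r+e\le\alpha r$, and for the minimum utility iff
$1-r\le\alpha(1-r-e)$. Ratios refer to the maximum distance unless we say
otherwise. A mechanism is {\em Pareto efficient} iff $F\in[x,y]$ always.
Such a mechanism has ratio at most 2.

A {\em $K$-label mechanism} consists of $K$ mechanisms, one for each label,
and a rule that says which label is correct for each profile. The designer
chooses both. As usual, the prediction is supplied from outside and does not
depend on the reports. The $K$-label mechanism is strategy proof iff each of
its $K$ mechanisms is. It is {\em $\alpha$-consistent} iff the ratio is at
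most $\alpha$ whenever the label is correct, and {\em $\beta$-robust} iff
the ratio is at most $\beta$ for every label and profile.

The \Ends\ mechanism picks $x$ or $y$ with equal probability. The \Lrm\
mechanism \cite{pt} picks $x,m,y$ with probabilities $1/4,1/2,1/4$. It is
strategy proof and has ratio $3/2$. The \MinMaxP\ mechanism picks the point
of $[x,y]$ nearest to a predicted location. Rounding that location to the
nearest odd multiple of $1/(2K)$ gives a deterministic $K$-label mechanism
with $e\le1/(2K)$ on correct labels. For $K\ge2$ it is thus
$K/(K-1)$-consistent for the minimum utility.

Our mechanisms depend only on $x$ and $y$. We call such a mechanism
{\em monotone} iff, for every $z$:
\begin{enumerate}
\item[(M1)] for fixed $x\le z$, $C(z)$ is non-increasing in $y$ for
$y\le z$, and non-decreasing in $y$ for $y\ge z$;
\item[(M2)] for fixed $y\ge z$, $C(z)$ is non-increasing in $x$ for
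$x\le z$, and non-decreasing in $x$ for $x\ge z$.
\end{enumerate}
\Ends\ is monotone. Every monotone mechanism is strategy proof. Indeed,
suppose an agent at $z$ misreports to the right. The new extremes satisfy
$x'\ge x$ and $y'\ge y$, and $x'>x$ only if $z=x$. Passing from $(x,y)$ to
$(x,y')$ does not help her by (M1). Passing on to $(x',y')$ does not help
her by (M2). Misreports to the left are symmetric.

\section{A prediction that fades}

We first design a mechanism that follows one location $\pi$ when all agents
are near $\pi$, and ignores it otherwise. Assume $x<y$ in this section. Let
$d$ be the distance from $\pi$ to $[x,y]$, and let $R=r+|m-\pi|$ be the
distance from $\pi$ to the farther extreme.

The \Soft\ rule picks $\pi$ if $d=0$. Otherwise it picks the extreme nearer
to $\pi$ with probability $\max(1/2,\,s/(s+d))$, and the other extreme with
the remaining probability. It agrees with \Ends\ when $d\ge s$.

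The \Fade\ mechanism has parameters $\pi\in[0,1]$, $D>0$ and
$\lambda\in[0,1/5]$. We put $\rho=\lambda D$ and require
$[\pi-\rho,\pi+\rho]\subseteq[0,1]$. The mechanism uses \Ends\ with
probability $\theta$ and \Soft\ otherwise, where
\[
\theta=0\ \text{ if }R\le\rho,\qquad
\theta=\min(1,R/D)\ \text{ if }R>\rho .
\]
When $R>\rho$ we make one adjustment, which compensates for the jump in
$\theta$. Translate coordinates so that $\pi=0$, and suppose $m\ge0$, so
that $R=y$. The case $m\le0$ is the mirror image. Of the probability
$\theta/2$ that \Ends\ gives to $x$, we move $\lambda/2$ to the
{\em overshoot}
\[
\tilde x=\min\bigl(x,\ \varphi(x)+\max(0,y-D)\bigr),
\]
where
\[
\varphi(x)=
\begin{cases}
-\rho & \text{if } -\rho<x\le0,\\
\rho-2(\rho-x)^2/\rho & \text{if } 0<x<\rho/2,\\
x & \text{otherwise.}
\end{cases}
\]
This is possible as $\theta\ge\lambda$. The overshoot equals $x$ or lies
within $\rho$ of $\pi$, so it is a feasible location. If $m=0$ and $R>\rho$
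then $\tilde x=x$, so the two mirror cases agree. For $\lambda=0$ there is
no adjustment, and \Fade\ is Pareto efficient.

The function $\varphi$ is continuous and non-decreasing, with slope at most
4. For $-\rho\le x<\rho$, direct substitution shows that
\begin{equation}\label{eq:phi}
0\le x-\varphi(x)\le\min(\rho,\rho-x),
\end{equation}
and that $(\varphi(x)+\rho)/2$ is the mean of \Soft\ on the extremes $x$
and $\rho$.

\begin{theorem}\label{thm:fade}
On profiles with $x<y$, the \Fade\ mechanism is monotone and has error at
most $(1+\lambda)r$. It agrees with \Ends\ if $d\ge s$ or $R\ge D+\rho$.
\end{theorem}
\begin{proof}
Take $\pi=0$. Reflection exchanges (M1) and (M2), so it suffices to prove
every claim in the region $m\ge0$, where $R=y$.

If $\tilde x<x$ then $-\rho<x<\rho/2$ and $y>\rho$, which gives $d<s$. So
\Fade\ agrees with \Ends\ if $d\ge s$. If $y\ge D+\rho$ then $\theta=1$, and
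$\tilde x=x$ by \eqref{eq:phi}, so again they agree. Without the adjustment,
the error is at most $r$. When $\tilde x<x$, the adjustment adds
$\lambda(x-\tilde x)/2\le\lambda(\rho-x)/2\le\lambda r$.

It remains to prove monotonicity. Apart from the jump at $y=\rho$, costs are
continuous and piecewise smooth in each extreme, so we can check
derivatives. Let $C_S$ be the cost under \Soft.

\medskip\noindent{\em Moving $y$, without the adjustment.}
Away from the jump, $0\le y\theta'\le\theta$, where $\theta'=d\theta/dy$.
Let $z\in[x,y]$. There are two cases. In the first, $x\le0$. Then
$C(z)=\theta s/2+(1-\theta)|z|$. As $|z|\le y\le s$,
\[
\partial_yC(z)=\theta/2+\theta'(s/2-|z|)\ge(\theta-y\theta')/2\ge0 .
\]
In the second case, $x>0$. The facility is at $y$ with probability
$p=\theta/2+(1-\theta)u$, where $u=\min(1/2,x/y)$, and otherwise at $x$. We
have
\[
s|\partial_yp|\le s\theta'(1/2-u)+(1-\theta)s|\partial_yu|
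\le\theta/2+(1-\theta)u=p .
\]
Since $C(z)=z-x+p(x+y-2z)$, we get
$\partial_yC(z)\ge p-s|\partial_yp|\ge0$. In both cases, taking $z=x$ shows
that $\E F$ is non-decreasing in $y$. So for $z\ge y$, the cost $z-\E F$ is
non-increasing in $y$.

\medskip\noindent{\em Moving $y$, with the adjustment.}
For $z\ge x$ and $y>\rho$, the adjustment adds $\lambda(x-\tilde x)/2$ to
$C(z)$. For $\rho<y\le D$ this does not depend on $y$. For $y>D$ its
derivative lies in $[-\lambda/2,0]$. There $\theta=1$, so the unadjusted
cost has derivative $1/2$ if $y>z$ and $-1/2$ if $y<z$. The signs are
therefore preserved.

Now consider the jump at $y=\rho$, where $-\rho\le x<\rho$. As $y$ passes
$\rho$, the cost increases by $\lambda$ times
\[
\tfrac12|z-\rho|+\tfrac12|z-\varphi(x)|-C_S(z).
\]
Let $\mu=(\varphi(x)+\rho)/2$ be the mean of \Soft. For $z\ge\rho$, the
expression is $(z-\mu)-(z-\mu)=0$. For $x\le z\le\rho$, it is
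$\rho-\mu-C_S(z)$. This is non-negative because $C_S$ is convex,
$C_S(\rho)=\rho-\mu$, and $C_S(x)=\mu-x\le\rho-\mu$. This proves (M1).

\medskip\noindent{\em Moving $x$.}
Here $\theta$ is constant. For $x\le0$, \Soft\ does not depend on $x$. For
$x>0$ it picks $x$ with probability $v=\max(1/2,s/y)$, and
$s|\partial_xv|\le v$. If $x<z\le y$ then $C_S(z)=y-z+v(2z-x-y)$, so
$\partial_xC_S(z)\le-v+s|\partial_xv|\le0$. If $z<x$ then
$C_S(z)=y-vs-z$. Its derivative is $2v\ge1$ for $0<x<y/2$, and $1/2$ for
$x>y/2$. So \Soft\ satisfies (M2), which settles the case $y\le\rho$.

For $y>\rho$ we have
\[
C(z)=(1-\theta)C_S(z)+\tfrac\theta2|z-y|
+\tfrac{\theta-\lambda}2|z-x|+\tfrac\lambda2|z-\tilde x| .
\]
Recall that $\tilde x\le x$, and that $\tilde x$ is non-decreasing in $x$
with slope at most 4. If $x<z$, every term is non-increasing in $x$. If
$x>z$, every term is non-decreasing, except for the last when $\tilde x$ is
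moving and $\tilde x<z<x$. That exception requires $0<x<\rho/2<y/2$, and
then
\[
\partial_xC(z)\ge(1-\theta)+\tfrac{\theta-\lambda}2-2\lambda
\ge\tfrac{1-5\lambda}2\ge0 .
\]
This proves (M2).
\end{proof}

\section{Finitely many labels}

Because \Fade\ reverts to \Ends, we can run {\bf infinitely many copies at
once}. Let $K$ be odd and $\lambda\in[0,1/5]$. The labels of the
$\Ruler_\lambda$ mechanism are the integers $i$ with $|i|\le(K-1)/2$. Label
$i$ has the {\em root} $1/2+i/K$. Its {\em marks} are the root, which has
weight $w=2K$, and all points of $[0,1]$ of the form $1/2+i/K+k2^{-j}$ with
$k$ odd and $j\ge1$, which have weight $w=2^{-j}$. The distance between two
marks of one label is at least the smaller of their weights.

To a mark $\pi$ of weight $w$ we attach \Fade\ with
\[
D=w/4\ \text{ if }\lambda=0,\qquad
D=\min\bigl(w/4,\ \pi/\lambda,\ (1-\pi)/\lambda\bigr)\ \text{ if }\lambda>0 .
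\]
On a profile with $x<y$, the mark is {\em active} iff $d\le s$ and
$R\le D+\rho$. A mark with $D=0$ is never active. Given a label,
$\Ruler_\lambda$ runs \Fade\ for the active mark of that label, or \Ends\ if
there is none. If $x=y$ it picks $x$.

\begin{theorem}\label{thm:ruler}
For odd $K$ and $\lambda\in[0,1/5]$, the $\Ruler_\lambda$ mechanism is well
defined, strategy proof and $(2+\lambda)$-robust.
\end{theorem}
\begin{proof}
Fix a label. An active mark has $r\le R\le(6/5)(w/4)=3w/10$. Suppose two
marks $\pi$ and $\pi'$ are active, and $\pi$ has the smaller weight $w$.
Some point of $[x,y]$ is within $s$ of $\pi'$, and it is within $R$ of
$\pi$. So $|\pi-\pi'|\le R+s\le3R<w$, a contradiction. Hence at most one
mark is active. Robustness follows from Theorem~\ref{thm:fade}.

Near a given profile with $r>0$, active marks have weights bounded away from
zero, so only finitely many marks can be active. Each is active on a closed
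set of profiles, and these sets are disjoint. The profile therefore has a
neighbourhood in which at most one mark is ever active. By
Theorem~\ref{thm:fade}, the mechanism agrees throughout this neighbourhood
with one copy of \Fade\ or with \Ends. So (M1) and (M2) hold locally on
$x<y$. A locally monotone function on an interval is monotone, so they hold
throughout $x<y$. They extend to $x=y$ because
$\bigl|C(z)-|z-m|\bigr|\le e\le(1+\lambda)r$.
\end{proof}

To choose the correct label, we use the following fact. Let $H\le2K$ be a
power of two, possibly with negative exponent, and let
\[
L_H=[0,1]\cap\Bigl(\tfrac12+\tfrac{\min(H,1)}{K}\,\mathbb Z\Bigr).
\]
Then {\em every point of $L_H$ is a mark of weight at least $H$ for some
label}. For $H\ge1$ these points are the roots. For $H=2^{-j}$, the fact
holds because $K$ is odd, so every integer can be written as $i2^j+kK$ with
$|i|\le(K-1)/2$. Every point of $[0,1]$ is within $\min(H,1)/(2K)$ of $L_H$.
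When $r=0$ every label is optimal, so we assume $r>0$.

\begin{theorem}\label{thm:zero}
For odd $K$, the $\Ruler_0$ mechanism is Pareto efficient, 2-robust and
$(1+3/\sqrt K)$-consistent. For odd $K\ge5$, with the same correct labels,
it is also $K/(K-3)$-consistent and $4K$-robust for the minimum utility.
\end{theorem}
\begin{proof}
Pareto efficiency is inherited from \Fade, and gives $e\le r$. We claim
that, for any mark $\pi$ of the given label,
\begin{equation}\label{eq:err}
e\le|m-\pi|+4r^2/w .
\end{equation}
Put $\delta=|m-\pi|$, so that $R=r+\delta$. If $\delta>r$, the claim follows
from $e\le r$. If $\delta\le r$ and $R\le D$, then $\pi$ is active and
$e=\delta+(r-\delta)R/D$. If $\delta\le r$ and $R>D$, then
$e\le r\le\delta+(r-\delta)R/D$. As $(r-\delta)R\le r^2$ and $D=w/4$, the
claim follows.

Choose the power of two $H$ with $2r\sqrt K\le H<4r\sqrt K$. Let $\pi$ be a
point of $L_H$ nearest to $m$. The correct label is one for which $\pi$ is a
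mark of weight at least $H$. With $t=H/(r\sqrt K)\in[2,4)$, we get from
\eqref{eq:err} that
\[
\frac er\le\frac{H}{2Kr}+\frac{4r}H
=\frac{t/2+4/t}{\sqrt K}\le\frac3{\sqrt K}.
\]

Next consider the minimum utility, whose optimum lies in $[1/2,1]$. If
$H\le1$ then $4r^2/w\le H/K\le1/K$. If $H>1$ then $\pi$ is a root and
$4r^2/w\le1/(2K)$. Either way $e\le3/(2K)$, so the ratio is at most
$K/(K-3)$.

Finally take any label. Its root is at least $1/(2K)$ from both 0 and 1. If
the root is outside $[x,y]$, then $s\le1-1/(2K)$ and the minimum utility is
at least $1/(2K)$. If the root is inside, it is active and is chosen with
probability at least $1-2/K\ge1/2$. The expected minimum utility is then at
least $1/(4K)$.
\end{proof}

The label need not be computed from exact data. If we compute it from
estimates $\hat m\in[0,1]$ and $\hat r\in(0,1/2]$, then \eqref{eq:err}
bounds the ratio by
\[
1+\frac{|m-\hat m|}{r}
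+\frac2{\sqrt K}\Bigl(\frac{\hat r}r+\frac r{\hat r}\Bigr).
\]
We can also improve robustness by mixing, as in \cite{bgs}. Running \Lrm\
with probability $2\delta$ and $\Ruler_0$ otherwise is
$(1+\delta+3/\sqrt K)$-consistent and $(2-\delta)$-robust. This is within
$3/\sqrt K$ of the trade-off obtained there with exact predictions.

The overshoot lets us {\bf trade robustness for fewer labels}.

\begin{theorem}\label{thm:pos}
For odd $K$ and $16/K\le\lambda\le1/5$, the $\Ruler_\lambda$ mechanism is
$(1+16/(\lambda K))$-consistent.
\end{theorem}
\begin{proof}
Choose the power of two $H$ with $8r/\lambda\le H<16r/\lambda$, and note
that $H\le2K$. By symmetry assume $m\le1/2$. Let $\pi$ be the smallest point
of $L_H$ that is at least $m$. Then $\pi\le1/2$ and
\[
\pi-m\le H/K\le16r/(\lambda K)\le r .
\]
The correct label is one for which $\pi$ is a mark of weight $w\ge H$. We
have $\pi\in[x,y]$ and $R\le2r\le\lambda w/4$. We also have
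$R=\pi-x\le\pi\le1-\pi$. Hence $R\le\rho$. So $\pi$ is active, the facility
is placed at $\pi$, and $e\le16r/(\lambda K)$.
\end{proof}

\section{Lower bounds}

We now allow arbitrary strategy proof mechanisms. They need not be anonymous
or depend only on the extremes. We use only {\em two-point profiles}
$(x,y)$, with the first agent at $x$ and all others at $y\ge x$. The agents
at $y$ cannot gain by misreporting together, as we see by moving them one at
a time \cite{lu}. We therefore treat them as one agent.

Fix a label. Take two such profiles, with midpoints $m,m'$, radii $r,r'$ and
errors $e,e'$. Put $a=m'-r'$ and $b=m+r$, and suppose $a<b$. At the profile
$(a,b)$ the two costs sum to at least $b-a$. The left agent can misreport to
produce the first profile, so her cost is at most $e+|a-m|$. The right agent
can produce the second, so his cost is at most $e'+|b-m'|$. Hence
\begin{equation}\label{eq:conflict}
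e+e'\ge b-a-|a-m|-|b-m'| .
\end{equation}
In particular,
\begin{equation}\label{eq:near}
e+e'\ge m'-m\qquad\text{if } r=r' \text{ and } 0<m'-m\le r .
\end{equation}

This explains why our labels depend on the radius. Suppose a mechanism sees
only a predicted location, and censoring merges two locations $m<m'$ with
$2m-m'\ge0$ and $2m'-m\le1$. Taking $r=m'-m$ in \eqref{eq:near} shows that
its consistency is at least $3/2$, however it randomizes.

\begin{theorem}\label{thm:basic}
Every strategy proof $K$-label mechanism has consistency at least $1+1/(2K)$
for the maximum distance, and at least $4K/(4K-1)$ for the minimum utility.
\end{theorem}
\begin{proof}
Take $r=1/3$ and $K+1$ equally spaced midpoints from $1/3$ to $2/3$. Two of
these profiles have the same correct label. By \eqref{eq:near}, one of the
two has error at least $1/(6K)$. Both bounds follow.
\end{proof}

The next result says that, when robustness is close to 2, the influence of a
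prediction {\bf can only fade slowly}.

\begin{theorem}\label{thm:growth}
Let $\epsilon,\gamma\ge0$ and $t>0$. Suppose a strategy proof mechanism has
ratio at most $2+\gamma$ on all two-point profiles, and that the left agent
has cost at most $\epsilon t$ at the profile $(c,c+t)$. Then for
$t\le s\le1-c$, the right agent's cost at $(c,c+s)$ is at least
\[
(1+\gamma)s-(\epsilon+\gamma)s^2/t .
\]
The mirror statement also holds.
\end{theorem}
\begin{proof}
Let $V(s)$ be this cost, and put $\Phi(s)=(1+\gamma)s-V(s)$. The two costs
at $(c,c+t)$ sum to at least $t$, so $\Phi(t)\le(\epsilon+\gamma)t$.

For $0<h<1/2$, a right agent at $c+(1-h)s$ could report $c+s$. Her true
location is a convex combination of $c+s/2$ and $c+s$, with weights $2h$ and
$1-2h$. The cost function at $(c,c+s)$ is convex, and is at most
$(1+\gamma)s/2$ at the midpoint. Hence
\[
V((1-h)s)\le h(1+\gamma)s+(1-2h)V(s),
\]
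that is, $(1-2h)\Phi(s)\le\Phi((1-h)s)$. Apply this $N$ times with
$(1-h)^N=t/s$. We get $\Phi(s)\le(\epsilon+\gamma)t/(1-2h)^N$, and
$(1-2h)^N\to(t/s)^2$ as $N\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\gamma\ge0$. If a strategy proof $K$-label mechanism on $[0,1]$ is
$(1+\epsilon)$-consistent and $(2+\gamma)$-robust, then
$\epsilon(\epsilon+\gamma)\ge1/(48K)$.
\end{theorem}
\begin{proof}
Put $\sigma=\epsilon+\gamma$. If $\sigma\ge1/24$, the claim follows from
Theorem~\ref{thm:basic}. Otherwise take any $t\in(6\sigma,1/4]$. Consider
$K+1$ two-point profiles of radius $t$, with equally spaced midpoints from
$1/4$ to $3/4$. Two of them, with midpoints $c<c'$, have the same correct
label. Fix this label and put $s=c'-c\ge1/(2K)$.

We claim that $s\le t$. Suppose not. At $(c,c+t)$, the left agent has cost
at most $\epsilon t$, since she could report $c-t$. The same holds for the
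right agent at $(c'-t,c')$. So Theorem~\ref{thm:growth} and its mirror bound
both costs at the profile $(c,c')$.

At that profile, let $X$ be the distance of the facility from the midpoint.
The average of the two costs is $A=\E\max(s/2,X)$, so
\[
A\ge(1+\gamma)s-\sigma s^2/t .
\]
Let $P$ be the probability that $X>s/2$. Robustness gives
\[
A\le\E X+(1-P)s/2\le(2+\gamma-P)s/2 ,
\]
and hence $P\le2\sigma s/t$. Since the facility lies in $[0,1]$, we also
have $A\le s/2+P$, and hence $P\ge s/2-\sigma s^2/t\ge s/2-\sigma s/t$.
Together these give $t\le6\sigma$, a contradiction.

As $s\le t$, inequality \eqref{eq:near} gives $2\epsilon t\ge s\ge1/(2K)$.
Letting $t$ decrease to $6\sigma$ gives $\epsilon\sigma\ge1/(24K)$.
\end{proof}

We can now state our main result.

\begin{theorem}\label{thm:main}
For $n\ge2$, $K\ge1$ and $\gamma\in[0,1]$, let $1+\epsilon^*$ be the infimum
of the consistency of strategy proof, $(2+\gamma)$-robust, randomized
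$K$-label mechanisms on $[0,1]$. Then
\[
\frac1{48(\sqrt K+\gamma K)}\le\epsilon^*\le\frac{165}{\sqrt K+\gamma K}.
\]
\end{theorem}
\begin{proof}
If $\epsilon>1/\sqrt K$, the lower bound is clear. If
$\epsilon\le1/\sqrt K$, Theorem~\ref{thm:lower} gives
$\epsilon(\sqrt K+\gamma K)\ge K\epsilon(\epsilon+\gamma)\ge1/48$.

For the upper bound, use the largest odd number $K'\le K$ of labels, so that
$K'\ge K/2$. Theorem~\ref{thm:zero} gives $\epsilon^*\sqrt K\le5$ and
$\epsilon^*\le1$. If $\gamma K\ge160$, Theorems~\ref{thm:ruler}
and~\ref{thm:pos} with $\lambda=\gamma/5$ give $\epsilon^*\gamma K\le160$.
If $\gamma K<160$, the same inequality follows from $\epsilon^*\le1$. Adding
the bounds on $\epsilon^*\sqrt K$ and $\epsilon^*\gamma K$ completes the
proof.
\end{proof}

Pareto efficient mechanisms are 2-robust, so their best consistency is
$1+\Theta(1/\sqrt K)$. Allowing the facility to leave the range of the
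agents thus {\bf halves the number of bits} needed as $\epsilon\to0$.

\section{When labels do not help}

Our upper bounds for the maximum distance use both randomization and a fair
number of labels. We first show that randomization cannot be avoided.

\begin{theorem}\label{thm:det}
For every finite $K$, a deterministic strategy proof $K$-label mechanism
with bounded robustness has consistency at least 2.
\end{theorem}
\begin{proof}
Fix a label, and let $f(x,y)$ be the facility on two-point profiles. Bounded
robustness gives $f(x,x)=x$. Either agent can copy the other's report, so
$f(x,y)\in[x,y]$ and the ratio is at most 2.

Call $c$ {\em interior} iff $f(x,y)=c$ for some $x<c<y$. Then $f(c,y)=c$,
since a left agent at $c$ could report $x$. It follows that $f(c,y')=c$ for
all $y'>c$. For $y'<y$, this is because the agent at $y$ could otherwise
gain by reporting $y'$. For $y'>y$, it is Theorem~\ref{thm:growth} with
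$\epsilon=\gamma=0$. Symmetrically, $f(x',c)=c$ for all $x'<c$.

Two interior points $c<c'$ would give $c=f(c,c')=c'$. So each label has at
most one. Choose $x<y$ with no interior point of any label between them.
Every label then places the facility at $x$ or $y$, with ratio 2.
\end{proof}

\Lrm\ achieves ratio $3/2$ with no prediction. We next show that three
labels cannot improve on this, even if we give up robustness altogether.

\begin{theorem}\label{thm:three}
Every strategy proof randomized mechanism with at most three labels has
consistency at least $3/2$.
\end{theorem}
\begin{proof}
Suppose the consistency is $1+\epsilon$ with $0\le\epsilon<1/2$. Put
$\eta=(1-2\epsilon)/12$ and take an integer $N>72/\eta$. Rescale so that
agents may lie anywhere in $[-5,3N+11]$. Identify a two-point profile with
the point $q=(m,r)$. Colour each point of $[-1,3N+7]\times[1/2,4]$ with its
correct label $j\in\{0,1,2\}$. We measure distances between such points in
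the maximum norm.

Let $Q=[0,3N+3]\times[1,3]$, and let $T(m,r)=(m+r,r)$. For $q\in Q$, no
colour appears both within $\eta$ of $q$ and within $\eta$ of $Tq$. Indeed,
for two such profiles with the same label, \eqref{eq:conflict} gives
$e+e'\ge r-10\eta$, while consistency gives $e+e'\le2\epsilon r+\eta$. This
is impossible as $(1-2\epsilon)r\ge12\eta$.

Let $g_j(q)$ be $\eta$ minus the distance from $q$ to colour class $j$, or
zero if this is negative or the class is empty. Each $g_j$ is 1-Lipschitz,
and $\max_jg_j=\eta$. For $q\in Q$, the vectors $g(q)$ and $g(Tq)$ have
disjoint non-empty supports. In particular, at most two of the $g_j(q)$ are
non-zero. With $\omega$ a primitive cube root of unity, put
\[
Z(q)=g_0(q)+g_1(q)\,\omega+g_2(q)\,\omega^2 .
\]
Then $Z$ is 3-Lipschitz and $|Z|\ge\eta/2$ on $Q$. As $Q$ is convex, $Z$ has
a continuous argument $\psi$ on $Q$. Measured in full turns, $\psi$ is
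$(6/\eta)$-Lipschitz.

Now let $q$ range over $[0,3N]\times[1,3]$, so that $Tq\in Q$. One of $Z(q)$
and $Z(Tq)$ points along a cube root of unity, and the other lies in the
cone spanned by the other two roots. Hence $\psi(Tq)-\psi(q)$ lies in
$k+[1/3,2/3]$ for an integer $k$. By continuity, $k$ does not depend on $q$.
All these differences therefore have the same sign, and their absolute
values lie in $[c,2c]$ for some $c\ge1/3$.

Summing over $3N$ steps at radius 1, and over $N$ steps at radius 3, gives
\[
|\psi(3N,1)-\psi(0,1)|\ge3Nc,\qquad
|\psi(3N,3)-\psi(0,3)|\le2Nc .
\]
By the Lipschitz bound, the two left hand sides differ by at most $24/\eta$.
So $N/3\le Nc\le24/\eta$, contrary to the choice of $N$.
\end{proof}

\section{Conclusions}

\begin{table}[htb]
\centering
\begin{tabular}{|l|c|c|}\hline
{\bf Strategy proof mechanisms} & {\bf Best consistency} & {\bf Theorem}\\
\hline
\multicolumn{3}{|l|}{\em Maximum distance}\\ \hline
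deterministic, bounded robustness & $2$ & \ref{thm:det}\\
randomized, $K\le3$ & $3/2$ & \ref{thm:three}\\
randomized, Pareto efficient & $1+\Theta(1/\sqrt K)$
 & \ref{thm:zero}, \ref{thm:lower}\\
randomized, $(2+\gamma)$-robust, $0\le\gamma\le1$
 & $1+\Theta\bigl(\frac1{\sqrt K+\gamma K}\bigr)$ & \ref{thm:main}\\ \hline
\multicolumn{3}{|l|}{\em Minimum utility}\\ \hline
deterministic or randomized & $1+\Theta(1/K)$
 & \ref{thm:zero}, \ref{thm:basic}\\ \hline
\end{tabular}
\caption{One facility on $[0,1]$ with $K$ labels. The first two values are
attained without predictions \cite{pt}. The deterministic bound in the last
row is attained by rounding the prediction of \MinMaxP.}
\end{table}

Table 1 collects our results. For the minimum utility, a prediction can
simply be rounded. For the maximum distance, finitely many labels are of no
use to a deterministic mechanism with bounded robustness. A randomized
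mechanism, however, can use the same few bits at every scale and come
arbitrarily close to the optimum.

Several questions remain. The least number of labels that beats $3/2$ lies
between 4 and 37, by Theorems~\ref{thm:three} and~\ref{thm:zero}. We have
not optimized the constants in Theorem~\ref{thm:main}, nor found the exact
rate for robustness below 2. Finally, the proof of Theorem~\ref{thm:lower}
relies on the facility being confined to the interval, so fewer labels might
suffice at robustness 2 if it can be placed anywhere on the line.

\end{document}
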